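# On the Shape and Smoothness of the Central Path for Analytic Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which arcs occur, at positive values of the barrier parameter, in central paths of convex programs whose data are analytic on an open convex set. They are exactly the compact arcs of analytic curves, possibly singular, that admit through each point a hyperplane strictly separating the earlier part of the curve from the later part. One constraint always suffices. If the curve goes to infinity at both ends and has finitely many singular points, the data can be taken analytic on all of $\mathbf R^n$. Under the standard existence assumptions for data analytic on $\mathbf R^n$, we also show that the primal and dual paths have the same ramification index at every parameter value. At positive values, the dual path is at least one derivative smoother than the primal path.

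## 1 Introduction

The aim of this paper is to answer the following question: which curves are central paths of analytic convex programs?

Monteiro and Zhou [16] proved that a convex program with analytic data has, under mild assumptions, a unique and convergent weighted central path. Their uniqueness proof uses only the fact that an analytic function which is constant on a segment is constant on a line. The Hessian of the barrier function is allowed to be singular. Hence the implicit function theorem is not available, and their results do not say whether the path is a smooth curve. It need not be. Example 2.1 below has a linear objective and one convex quartic constraint, and its central path runs through the cusp of a cissoid.

Earlier work on the geometry of central paths deals with other settings. De Loera, Sturmfels and Vinzant [7] study the algebraic curves that arise in linear programming. Gilbert, Gonzaga and Karas [10] and Bolte and Pauwels [4] construct badly behaved paths from smooth, nonanalytic data. Graña Drummond and Peterzil [12] prove convergence for analytic convex semidefinite programs. Basu and Mohammad-Nezhad [1] and Mohammad-Nezhad, Sampourmahani and Terlaky [15] study fractional powers at the endpoint of the path in semidefinite programming, where the path is analytic at all positive parameter values.

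The closest antecedent comes from convex geometry. Kiselman [14] showed that the shadow of an analytic convex body in $\mathbf R^3$ has a boundary of class $C^{2+\epsilon}$, and gave examples of exact class $C^{2+2/q}$ with $q$ odd. Sedykh [18] and Bogaevsky [3] considered higher dimensions. Examples 2.1 and 4.1 adapt Kiselman's construction, and the differentiability of the dual path is a counterpart of these theorems on shadows. To our knowledge, the characterization of central arcs and the equality of the primal and dual ramification indices are new.

We consider the program
$$(\mathcal P)\qquad \inf\{f(x)\mid Ax=b,\ g(x)\le 0\},$$
where $A\in\mathbf R^{m\times n}$, $g=(g_1,\dots,g_p)$, and $f,g_1,\dots,g_p$ are convex and analytic on an open convex set $U\subseteq\mathbf R^n$. The setting of [16] is $U=\mathbf R^n$. For a fixed weight vector $w>0$, the barrier problems are
$$(\mathcal P(t))\qquad \inf\{f(x)+tB(x)\mid Ax=b,\ g(x)<0\},\qquad B(x)\equiv-\sum_{j=1}^p w_j\log|g_j(x)|,$$
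with $t>0$. When $(\mathcal P(t))$ has exactly one solution, we denote it by $x(t)$.

Section 2 fixes the assumptions and recalls some facts from analytic geometry. Section 3 characterizes the arcs traced by $x(\cdot)$ (Theorem 3.1) and gives a sufficient condition for realizing an arc as an entire central path with $U=\mathbf R^n$ (Theorem 3.2). These results prescribe the trace of the path, not its parametrization by $t$. Section 4 compares the smoothness of the primal and dual paths and finds the best exponents for polynomial data (Theorem 4.1).

We write $\mathbf R\{\tau\}$ for the ring of convergent real power series, $\circ$ for composition of maps or the componentwise product of vectors, and $\succeq$ for the positive semidefinite order. Subscripts $u$ and $v$ denote partial derivatives. In estimates, $c$ and $C$ are positive constants that may change from line to line.

## 2 Notation and Assumptions

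This section introduces the two classes of curves that will be compared and lists the known results that we use.

Suppose that $x(t)$ is defined for all $t$ in an open interval of positive numbers and is not constant there. The image under $x(\cdot)$ of a nondegenerate compact subinterval is called a *central arc*. The map $x(\cdot)$ is continuous. Indeed, the barrier function is strictly larger on a small sphere about $x(t)$ in $\{Ax=b\}$ than at $x(t)$, and this persists for nearby parameters.

The following assumptions from [16] appear in Theorem 3.2 and in Section 4.

**Assumptions:**

(A) $\operatorname{rank}(A)=m$.

(B) Every set of feasible points on which $g$ is bounded and $f$ is bounded above is bounded.

(C) Some $(x,y,s)$ satisfies $Ax=b$, $g(x)<0$, $s>0$ and $\nabla f(x)+\nabla g(x)s=A^Ty$.

(D) The data are analytic on $U=\mathbf R^n$.

Under these assumptions, $x(t)$ exists for every $t>0$ and converges as $t\to0$ ([16], Lemma 5.1 and Theorem 5.1). The *dual central path* $(y(t),s(t))$ is determined by
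$$\nabla f(x)+\nabla g(x)s-A^Ty=0,\qquad Ax-b=0,\qquad -g(x)\circ s=tw. \tag{1}$$

**Example 2.1** Let $w=1$, $f(x)=-x_1$ and
$$g(x)=x_1+x_1^2+x_1^2x_2+(x_1^2+x_2^2)^2-1 .$$
Then
$$\nabla^2g(x)\succeq\begin{pmatrix}2+2x_2+4\|x\|^2&2x_1\\2x_1&4\|x\|^2\end{pmatrix}\succeq0,$$
because the first entry is at least $7/4$. The feasible set is compact and $x(1)=0$. The central path lies on the cissoid $x_1^2+4x_2(x_1^2+x_2^2)=0$. As $t\to1$, we have $x_1\sim(1-t)/3$ and $x_2\sim-(x_1^2/4)^{1/3}$. Thus the path arrives at the cusp with infinite speed and leaves it in the opposite direction.

We use the following three facts.

(F1) A bounded map on $(0,\epsilon)$ whose graph is a subanalytic subset of Euclidean space is given, for small $u>0$, by a convergent power series in $u^{1/k}$ for some integer $k\ge1$ (see [2]). The least such $k$ is its *ramification index*.

(F2) A $C^r$ function on an open set, with $r$ finite, can be approximated together with its derivatives up to order $r$ by an analytic function, within any positive continuous tolerance (Whitney [19]). We call this *fine* approximation.

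(F3) If $\mathcal J$ is a locally finitely generated sheaf of ideals of analytic functions on an open convex set $U$, then $H^1(U,\mathcal J)=0$ (Cartan [5]). If the number of local generators is bounded, then finitely many global sections generate $\mathcal J$ (Coen [6]).

An *analytic curve* is an injective analytic map $\gamma$ from an open interval $J$ into $\mathbf R^n$, $n\ge2$. The zeros of $\gamma'$ are its *singular parameters*.

We always take $\gamma$ to be *primitive*: in no local parameter $\tau$ is it a power series in $\tau^e$ with $e>1$. This costs nothing. Such an $e$ is odd by injectivity, so $\tau^e$, with $e$ maximal, can be used as a new local coordinate. The resulting analytic one-manifold is again an open interval, as one sees by embedding it [13] and using arc length.

Suppose that a linear function of $\gamma(\cdot)-\gamma(\sigma)$ vanishes to odd order $k$ at $\sigma$. Take this function as the first of a system of affine coordinates $x=(u,v_2,\dots,v_n)$ centered at $\gamma(\sigma)$. In a suitable local parameter,
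$$\gamma(\tau)=(\tau^k,\psi_2(\tau),\dots,\psi_n(\tau)). \tag{2}$$
We call (2) an *odd chart*. In it, the curve is the graph $v_i=\bar v_i(u)\equiv\psi_i(u^{1/k})$. Two standard properties of such a branch will be needed.

First, there is an integer $\ell$ such that
$$u^\ell\,\mathbf R\{\tau\}\subseteq\{R\circ\gamma\mid R\text{ analytic near }0\}. \tag{3}$$
Indeed, by primitivity the $\psi_i$ generate the fraction field of $\mathbf R\{\tau\}$ over that of $\mathbf R\{u\}$. It suffices to clear denominators in the resulting expressions for $1,\tau,\dots,\tau^{k-1}$.

Second, let $W_i(u,v_i)\in\mathbf R\{u\}[v_i]$ be the monic polynomial whose roots are the distinct series $\psi_i(\zeta\tau)$, $\zeta^k=1$. Since $k$ is odd, only $\psi_i$ itself has real coefficients. Hence, for small $u$, the only real root of $W_i(u,\cdot)$ is $\bar v_i(u)$, and $\partial W_i/\partial v_i>0$ at this root when $u\ne0$.

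Finally, a *jet* along $\gamma$ is a pair $(e,\xi)$, consisting of a scalar function and a vector function of $\tau$, such that $e'=\xi^T\gamma'$. The jet of a function $\phi$ is $(\phi\circ\gamma,\nabla\phi\circ\gamma)$. Near a nonsingular point there is an analytic function $\pi$ with $\pi(\gamma(\tau))=\tau$, and the function
$$x\mapsto e(\pi(x))+\xi(\pi(x))^T\big(x-\gamma(\pi(x))\big) \tag{4}$$
has jet $(e,\xi)$.

## 3 Curves That Are Central Paths

In this section we show that one separation condition decides whether an analytic curve consists of central arcs.

**Definition 3.1** A vector $\nu$ *separates* $\gamma$ at $\tau$ if $\nu^T(\gamma(\sigma)-\gamma(\tau))$ is negative for all $\sigma<\tau$ and positive for all $\sigma>\tau$. The curve is *separated* if such a vector exists at every $\tau$.

The vector is not required to depend continuously on $\tau$, and the hyperplane may be tangent to the curve. A separated analytic curve has an odd chart at every point. The two main results of the section are as follows.

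**Theorem 3.1** *For a subset $\Gamma$ of $\mathbf R^n$, $n\ge2$, the following statements are equivalent:*

*(a) $\Gamma$ is a central arc of a convex program whose data are analytic on an open convex set;*

*(b) $\Gamma$ is a central arc of such a program with $m=0$, $p=1$ and strictly convex $f$ and $g$;*

*(c) $\Gamma=\gamma([\tau_0,\tau_1])$ for a separated analytic curve $\gamma:J\to\mathbf R^n$ and points $\tau_0<\tau_1$ of $J$.*

*Moreover, the objective in (a) can be taken linear if and only if $\gamma$ can be chosen so that some linear function is strictly increasing along it. One constraint suffices in this case too.*

**Theorem 3.2** *Let $\gamma:\mathbf R\to\mathbf R^n$ be a separated analytic curve with finitely many singular parameters, and assume that $\|\gamma(\tau)\|\to\infty$ as $|\tau|\to\infty$. For any $\tau_0<\tau_1$, there are strictly convex analytic functions $f,g:\mathbf R^n\to\mathbf R$ such that the program $\inf\{f(x)\mid g(x)\le0\}$ satisfies (A)–(D), has a compact feasible set, and has*
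$$\{x(t)\mid t>0\}=\gamma((\tau_0,\tau_1)).$$

A linear function that vanishes to odd order along a curve is locally strictly monotone along it. Theorem 3.1 therefore classifies the possible singularities.

**Corollary 3.1** *The germ of an analytic curve $\gamma$ at $\sigma$ is the germ of a central arc at an interior point if and only if some linear function of $\gamma(\cdot)-\gamma(\sigma)$ vanishes to odd order at $\sigma$.*

**Example 3.1** Every cusp $(\tau^2,\tau^{2j+1})$ occurs on a central path, and by Theorem 3.2 it does so with data analytic on $\mathbf R^2$. The ramphoid cusp $(\tau^2,\tau^4+\tau^5)$ never occurs, since nonzero linear functions vanish on it to order 2 or 4.

The curve $(\cos\tau,\sin\tau)$, $0<\tau<2\pi$, is separated by the lines through $(1,0)$. Thus a circular arc of any angle less than $2\pi$ is a central arc, although with a linear objective the angle must be less than $\pi$.

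The proofs of the two theorems are given at the end of the section. We begin with necessity, for which we need a familiar comparison. If $x\neq x'$ are the unique minimizers of $F+tG$ and $F+t'G$ over the same set, and $0\le t<t'$, then
$$G(x')<G(x),\qquad F(x)<F(x'). \tag{5}$$
The first inequality follows by adding the two optimality inequalities, and the second then follows from the optimality of $x$.

**Proposition 3.1** *Suppose that $x(\cdot)$ is defined on an open interval. For each $t_0$ in the interval, there is an odd $k$ such that $x(t_0+\tau^k)$ is analytic at $\tau=0$. If $x(\cdot)$ is not constant, then it is injective and $\nabla f(x(t_0))$ separates it at $t_0$.*

**Proof.** Near $(t_0,x(t_0))$, the graph of $x(\cdot)$ is the solution set of the analytic optimality equations of $(\mathcal P(t))$. By (F1), $x(t_0+\tau^k)=\psi(\tau)$ for small $\tau>0$, with $\psi$ analytic and $k$ minimal. The equations continue to hold for $\tau<0$, and hence so does this identity. If $k$ were even, then $\psi$ would be even, contrary to the minimality of $k$.

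If $x(t)=x(t')$ for some $t\ne t'$, then both $\nabla f$ and $\nabla B$ lie in the range of $A^T$ at this point, and the path is constant. Otherwise (5) applies to $f$ and $B$. Put $x_0=x(t_0)$ and $\nu=\nabla f(x_0)$. For $t<t_0$, convexity gives
$$\nu^T(x(t)-x_0)\le f(x(t))-f(x_0)<0 .$$
For $t>t_0$, it gives
$$\nu^T(x(t)-x_0)=-t_0\nabla B(x_0)^T(x(t)-x_0)\ge t_0\big(B(x_0)-B(x(t))\big)>0.\qquad ∎$$

For the converse, the main difficulty is to build a convex function adapted to an arbitrary singular branch. The next three lemmas do this. They all refer to an odd chart (2).

**Lemma 3.1** *For every $N'$ there is an $N$ with the following property. Every analytic jet $(e,\xi)=O(|\tau|^N)$ is the jet of a function $u^{N'}R$, with $R$ analytic near $0$.*

**Proof.** By (3), $e=R_0\circ\gamma$ for an analytic $R_0$ divisible by a power of $u$ that tends to infinity with $N$. The quotients
$$\frac{\xi_i-(\partial R_0/\partial v_i)\circ\gamma}{(\partial W_i/\partial v_i)\circ\gamma},\qquad i=2,\dots,n,$$
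have denominators of fixed finite order. By (3) again, they equal $R_i\circ\gamma$ for analytic $R_i$ with the same divisibility property. The function $R_0+\sum_iR_iW_i$ has the required values and $v$-derivatives along $\gamma$. The relation $e'=\xi^T\gamma'$ then gives the required $u$-derivative. ∎

The polynomial $W_i$ need not be monotone in $v_i$. The next lemma replaces it by an equation that is. Its iteration resembles the construction of approximate roots of a plane branch, but it uses only odd powers and translations, which preserve monotonicity.

**Lemma 3.2** *Let $\bar v(u)=\psi(u^{1/k})$, where $k$ is odd, $\psi\in\mathbf R\{\tau\}$ and $\psi(0)=0$. There are a function $F(u,v)$ analytic near $(0,0)$ and an integer $L_0$ such that $F(u,\bar v(u))=0$ and $F_v\ge|u|^{L_0}$ near $(0,0)$.*

**Proof.** Take $k$ minimal. If $k=1$, let $F=v-\bar v(u)$. Otherwise, let $W$ and $\ell$ belong to the plane branch $(\tau^k,\psi(\tau))$. Choose an integer $L$ such that $W_v(u,\bar v(u))\ge2|u|^L$ for small $u$. Then, near the origin,
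$$W_v\ge|u|^L\quad\text{on}\quad V\equiv\{(u,v)\mid |v-\bar v(u)|\le|u|^{L+1}\}. \tag{6}$$

We construct polynomials $G_i(u,v)$, nondecreasing in $v$, and numbers $\mu_i\ge0$, $c_i>0$, such that $r_i(u)\equiv G_i(u,\bar v(u))$ satisfies
$$r_i=O(|u|^{\mu_i+i/k}),\qquad |G_i(u,v)-r_i(u)|\ge c_i|u|^{\mu_i}|v-\bar v(u)|. \tag{7}$$
Start with $G_0=v$ and $\mu_0=0$. If $r_i\equiv0$, keep $G_i$ and $\mu_i$ unchanged. Otherwise write $r_i=a\tau^j+\cdots$ with $a\ne0$, and put
$$G_{i+1}=G_i^k-a^ku^j,\qquad \mu_{i+1}=\mu_i+(k-1)j/k .$$
Then $r_{i+1}=O(|u|^{j+1/k})$. Since $j/k\ge\mu_i+i/k$, the first relation in (7) holds for $i+1$. The second follows from the inequality $|X^k-Y^k|\ge c|Y|^{k-1}|X-Y|$, which is valid for odd $k$.

Now take $i=k(L+7)$ and an even integer $q\in[\mu_i+L+3,\mu_i+L+5]$. Put $G=G_i+u^{q+2}v$. By (7), near the origin we have
$$G_v\ge u^{q+2},\qquad G(u,\bar v(u))=O(u^{q+2}),\qquad |G|\ge|u|^{q-1}\ \text{ outside }V .$$

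Let $M>3$ be odd with $2M>L+\ell$. By (3), there is an analytic $R$ such that
$$F\equiv G^M+u^{qM}W-u^{(q+2)M-\ell}R$$
vanishes on the curve. The term $G^M$ is nondecreasing in $v$. Hence, on $V$, relation (6) gives
$$F_v\ge|u|^{qM+L}-O(|u|^{qM+2M-\ell}).$$
Outside $V$, we have $MG^{M-1}G_v\ge|u|^{qM-M+3}$, and so
$$F_v\ge|u|^{qM-M+3}-O(|u|^{qM}).$$
In both cases the first term dominates for small $u$. ∎

**Lemma 3.3** *There is a function $h$, analytic near $0\in\mathbf R^n$, such that $\nabla h(0)=0$, $h_v=0$ along $\gamma$, and $\nabla^2h(x)\succeq\|x\|^LI$ near $0$ for some $L$.*

**Proof.** Let $F_i$ be given by Lemma 3.2 for $\bar v_i$, with a common $L_0$. For an integer $N$ with $2N>L_0+2$, put
$$h_0=u^2+u^{2N}\sum_{i=2}^n\int_0^{v_i}F_i(u,z)\,dz .$$
The $v$-gradient of $h_0$ vanishes along $\gamma$. The blocks of its Hessian satisfy
$$(h_0)_{uu}=2+o(1),\qquad (h_0)_{uv}=O(|u|^{2N-1}),\qquad (h_0)_{vv}\succeq|u|^{2N+L_0}I .$$
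Since $4N-2>2N+L_0$, it follows that $\nabla^2h_0\succeq\frac12|u|^{2N+L_0}I$ near $0$.

For a large integer $M$, Lemma 3.1 shows that $\|x\|^{2M}$ has the same jet as an analytic function $h_1$ divisible by $u^{2N+L_0+3}$. Then $h_0-h_1$ is convex near $0$, and $h=h_0-h_1+\|x\|^{2M}$ has the stated properties. ∎

We next join these local models. Given a finite set $\Sigma$ of parameters, call a function *admissible* if it satisfies the following conditions:

- it is $C^\infty$, and it is analytic near $\gamma(\Sigma)$;
- its Hessian is positive definite off $\gamma(\Sigma)$;
- near each $\gamma(\sigma)$, $\sigma\in\Sigma$, its Hessian is at least $c\|x-\gamma(\sigma)\|^LI$ for some $L$.

An admissible function on a convex set is strictly convex. The next proof uses the classical convexification by an exponential (see Fenchel [8]) and a smoothing device of Ghomi [9].

**Proposition 3.2** *Let $\gamma:J\to\mathbf R^n$ be a separated analytic curve and let $J_0=[\sigma_0,\sigma_1]\subset J$. Let $\Sigma\subset J$ be a finite set containing $\sigma_0$, $\sigma_1$ and the singular parameters in $J_0$. There are admissible functions $\phi_+,\phi_-$ on $\mathbf R^n$ such that, near $J_0$,*
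$$\nabla\phi_\pm\circ\gamma=\lambda_\pm\nu,\qquad \lambda_+>0>\lambda_-, \tag{8}$$
*where $\nu$ and $\lambda_\pm$ are smooth, and are analytic near $\Sigma\cap J_0$. Moreover:*

*(a) $\nu^T\gamma'>0$ on $J_0\setminus\Sigma$, and $\nu(\sigma)$ separates $\gamma$ at $\sigma$ for each $\sigma\in\Sigma\cap J_0$;*

*(b) $\phi_\pm(x)/\|x\|^2$ has a positive finite limit as $\|x\|\to\infty$;*

*(c) if $a^T\gamma$ is strictly increasing and $\Sigma$ contains the zeros of $a^T\gamma'$ in $J_0$, then one can take $\nu\equiv a$.*

**Proof.** *The field $\nu$.* For each $\tau\in J_0$, choose a separating vector $\nu_\tau$. The function $\nu_\tau^T\gamma$ is strictly increasing near $\tau$. If $\tau\notin\Sigma$, add to $\nu_\tau$ a small positive multiple of $\gamma'(\tau)$. This makes $\nu_\tau^T\gamma'(\tau)$ positive and, by compactness, preserves separation on $J_0$.

By compactness again, $\nu_\tau$ separates $\gamma|_{J_0}$ at all parameters near $\tau$. Separation is preserved by convex combinations. A partition of unity therefore gives a smooth field $\nu$ that separates $\gamma|_{J_0}$ at every point, is constant near each point of $\Sigma\cap J_0$, and satisfies (a). In case (c), take $\nu\equiv a$.

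*A function near the curve.* Fix a sign. At $\sigma\in\Sigma\cap J_0$, use the odd chart with $u=\nu(\sigma)^T(x-\gamma(\sigma))$ and let $h$ be given by Lemma 3.3. Along the curve, the gradient of $\pm u+h$ is $\pm(1\pm h_u)\nu$. Choose a smooth function $\mu>0$ that equals $1\pm h_u\circ\gamma$ near each such $\sigma$. Let $\theta$ be a primitive of $\pm\mu\nu^T\gamma'$.

Near $\gamma(\sigma)$, the jet $(\theta,\pm\mu\nu)$ is realized by $\pm u+h$ plus a constant. Near any other point of $\gamma(J_0)$, it is realized by (4) plus $C\|x-\gamma(\pi(x))\|^2$. Since $\nu^T\gamma'\ne0$ there, for large $C$ the Hessian of this function along the curve is positive definite on $\nu^\perp$.

Join these functions by a partition of unity that uses only the first model near $\gamma(\Sigma\cap J_0)$, and call the result $T$. All the pieces have the same jet. Hence $T$ has this jet, and its Hessian along the curve is a convex combination of theirs.

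*Convexification.* Put $\phi=e^{KT}$, so that
$$\nabla^2\phi=K\phi\,(\nabla^2T+K\nabla T\nabla T^T).$$
There are a number $K_0$ and a neighborhood of $\gamma(J_0)$ on which $\phi$ is admissible for all $K\ge K_0$. We claim that, for large $K$,
$$\phi(z')>\phi(z)+\nabla\phi(z)^T(z'-z)\qquad\text{for distinct }z,z'\in\gamma(J_0). \tag{9}$$

For pairs closer than a fixed distance independent of $K$, this is local strict convexity. For the other pairs, put $\Delta=T(z')-T(z)$ and $D=\nabla T(z)^T(z'-z)$. By separation and the strict monotonicity of $\theta$, these numbers have the same sign. They are bounded and bounded away from zero. Inequality (9) reads $e^{K\Delta}>1+KD$, which holds for large $K$ whichever the sign.

*Extension.* By (9) and local convexity, the weak form of (9) holds for all $z,z'$ in a small compact neighborhood $Z$ of $\gamma(J_0)$. Take $Z$ disjoint from $\gamma(\Sigma\setminus J_0)$. The function
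$$x\mapsto\max_{z\in Z}\{\phi(z)+\nabla\phi(z)^T(x-z)\}$$
is convex and Lipschitz on $\mathbf R^n$, and it equals $\phi$ on $Z$.

Convolve it with a Gaussian of variance $\epsilon$ and add $\epsilon\|x\|^2$. The result $\phi_\epsilon$ is analytic and strongly convex. As $\epsilon\to0$, it tends to $\phi$ in $C^2$ on compact subsets of the interior of $Z$. Let $\chi$ be a cutoff supported in that interior and equal to one near $\gamma(J_0)$. Since $\nabla^2\phi$ is uniformly positive definite where $0<\chi<1$, the function $\phi_\pm=\chi\phi+(1-\chi)\phi_\epsilon$ is admissible for small $\epsilon$. It satisfies (8) and (b). ∎

It remains to make the two functions analytic while keeping their gradients parallel along the curve. The last step of the following proof is the usual argument for approximation relative to an analytic set.

**Proposition 3.3** *Let $U$ be open and convex, and let $\gamma:J\to U$ be a separated analytic curve that is proper as a map into $U$. Let $\Sigma\subset J$ be finite and contain its singular parameters. Suppose that $\phi_\pm$ are admissible on $U$ and that $\nabla\phi_\pm\circ\gamma=\lambda_\pm\nu$ on $J$. Here $\lambda_\pm$ and $\nu$ are smooth on $J$ and analytic near $\Sigma$, and $\nu^T\gamma'\not\equiv0$.*

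*Then there are analytic admissible functions $\hat\phi_\pm$ on $U$ such that $\nabla\hat\phi_\pm\circ\gamma=\hat\lambda_\pm\hat\nu$, where $\hat\lambda_\pm$ and $\hat\nu$ are analytic and arbitrarily close to $\lambda_\pm$ and $\nu$. If $\nu$ is constant, one can take $\hat\nu=\nu$.*

**Proof.** We use the same $\hat\nu$ for both signs and omit the sign from the notation. Let $L$ be an integer exponent for which both functions are admissible.

*Step 1: an analytic jet.* Let $\Pi(\tau)=\prod_{\sigma\in\Sigma}(\tau-\sigma)^N$, where $N$ is large in terms of $L$ and the odd charts at $\Sigma$. Write each of $\lambda$ and $\nu$ as a polynomial plus $\Pi$ times a smooth function, and apply (F2) to the smooth factor. This gives analytic $\hat\lambda$ and $\hat\nu$ with
$$\hat\lambda\hat\nu-\lambda\nu=\Pi\eta,$$
where $\eta$ is analytic near $\Sigma$ and as small as we please in the fine $C^2$ sense.

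We can also arrange that $\int_J\Pi\eta^T\gamma'\,d\tau=0$. To do so, take a small nonnegative bump function $\zeta$ supported in an interval that misses $\Sigma$ and on which $\nu^T\gamma'\ne0$. Approximate $\nu$, $\lambda+\zeta$ and $\lambda-\zeta$ so closely that the two resulting integrals have opposite signs. Then take a convex combination of the two choices of $\hat\lambda$.

Consequently, $e(\tau)=\int_{\inf J}^\tau\Pi\eta^T\gamma'$ can also be made finely small, at both ends of $J$.

*Step 2: a convex function with this jet.* Realize the jet $(e,\Pi\eta)$ locally by formula (4). In an odd chart at $\sigma\in\Sigma$, use the same formula with $\pi(x)=u^{1/k}$. After $e(\sigma)$ is subtracted, the derivatives of order $i\le2$ of this last function are bounded by
$$C\|\eta\|_{C^2}|u|^{N/k-i}.$$
Thus it is of class $C^2$, and we may assume $N/k\ge L+3$.

Join these functions, together with the zero function off the curve, by a fixed locally finite partition of unity on $U$. Near $\gamma(\Sigma)$, use only the odd charts. The result $E$ has jet $(e,\Pi\eta)$. If the approximation in Step 1 is fine enough, then $\nabla^2(\phi+E)\succeq\frac12\nabla^2\phi$.

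By Lemma 3.1, in the chart at $\sigma$ there is an analytic $E_\sigma=e(\sigma)+O(\|x\|^{L+3})$ with the same jet as $E$. Add $\chi(x/\delta)(E_\sigma-E)$ to $E$, where $\chi$ is a cutoff equal to one near $0$. The jet does not change. The added term is supported where $\|x\|=O(\delta)$, and its Hessian is $O(\|x\|^{L+1})$ uniformly in $\delta$.

For small $\delta$ we obtain a $C^2$ function $\phi_1$ that is smooth near the curve and analytic near $\gamma(\Sigma)$, with
$$\nabla\phi_1\circ\gamma=\hat\lambda\hat\nu,\qquad \nabla^2\phi_1\succeq\tfrac14\nabla^2\phi .$$
In particular, its jet is analytic.

*Step 3: an analytic function with this jet.* Let $\mathcal I$ be the ideal sheaf generated by $W_2,\dots,W_n$ near each point of $\gamma(\Sigma)$ and equal elsewhere to the ideal sheaf of the closed curve $\gamma(J)$. The two descriptions agree on overlaps by the properties of the $W_i$. Put
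$$\mathcal J=\mathcal I^2\prod_{\sigma\in\Sigma}\|x-\gamma(\sigma)\|^{2L+2}.$$

Consider the following local analytic functions: $\phi_1$ near $\gamma(\Sigma)$, formula (4) for the jet of $\phi_1$ near the other points of the curve, and zero off the curve. Choose the cover so that each point of $\gamma(\Sigma)$ lies in only one of its sets. The differences of these functions are then sections of $\mathcal J$.

By (F3), there is an analytic $\phi_0$ on $U$ congruent to each of them modulo $\mathcal J$, and there are global generators $\Omega_1,\dots,\Omega_r$ of $\mathcal J$. Taylor's formula and a partition of unity give
$$\phi_1=\phi_0+\sum_iQ_i\Omega_i,\qquad Q_i\in C^2(U).$$

Replace the $Q_i$ by fine analytic approximations, and call the result $\hat\phi$. The $\Omega_i$ have zero jet, so $\hat\phi$ has the jet of $\phi_1$. The $\Omega_i$ and their first two derivatives are locally bounded by a multiple of the least eigenvalue of $\nabla^2\phi$. Hence a sufficiently fine approximation gives $\nabla^2\hat\phi\succeq\frac18\nabla^2\phi$. ∎

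We can now prove the main results.

**Proof of Theorem 3.1.** The implication (b) ⇒ (a) is trivial.

[(a) ⇒ (c)] By Proposition 3.1, the path fails to be analytic at only finitely many points of a slightly enlarged compact parameter interval. Remove these points one at a time by substitutions $t=t_i+\tau^{k_i}$ with $k_i$ odd. Each substitution is a homeomorphism and is an analytic diffeomorphism away from $\tau=0$. The result is a separated analytic curve. If $f$ is linear, it increases strictly along this curve by (5).

[(c) ⇒ (b)] Choose $\sigma_0<\tau_0'<\tau_0<\tau_1<\tau_1'<\sigma_1$ in $J$, and apply Proposition 3.2 on $[\sigma_0,\sigma_1]$. Let $a_0$ and $a_1$ separate $\gamma$ at $\tau_0'$ and $\tau_1'$, and put
$$U=\{x\mid a_0^T(x-\gamma(\tau_0'))>0,\ \ a_1^T(x-\gamma(\tau_1'))<0\}.$$
Then $\gamma:(\tau_0',\tau_1')\to U$ is proper. Proposition 3.3 gives strictly convex analytic $\hat\phi_\pm$ on $U$ with $\hat\lambda_+>0>\hat\lambda_-$ near $[\tau_0,\tau_1]$.

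Put $f=\hat\phi_+$ and $g=\hat\phi_--C$, with $C$ so large that $g<0$ on $\Gamma$. For $\tau$ near $[\tau_0,\tau_1]$, the point $\gamma(\tau)$ is the unique solution of $(\mathcal P(t))$ for
$$t=t(\tau)\equiv\frac{\hat\lambda_+(\tau)\,|g(\gamma(\tau))|}{w\,|\hat\lambda_-(\tau)|}.$$
Since $\gamma$ is injective, so is the continuous function $t(\cdot)$. It is therefore a homeomorphism between open intervals, and $\Gamma$ is a central arc.

If $a^T\gamma$ is strictly increasing, take $\hat\nu=\nu\equiv a$. The same argument then applies with $f(x)=a^Tx$ and with $\hat\lambda_+$ replaced by $1$. ∎

**Proof of Theorem 3.2.** Choose $\sigma_0<\tau_0$ and $\sigma_1>\tau_1$ so that $J_0=[\sigma_0,\sigma_1]$ contains no singular parameter outside $[\tau_0,\tau_1]$. Let $\Sigma$ consist of $\sigma_0$, $\sigma_1$ and all singular parameters, and apply Proposition 3.2. We first modify $\phi_\pm$ so that their gradients are parallel along the whole curve.

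On $J_0$, the function $\phi_+\circ\gamma$ is strictly increasing and $\phi_-\circ\gamma$ is strictly decreasing. Hence some positive combination $\Theta$ of $\phi_+$ and $\phi_-$ takes the same value $\kappa_1$ at $\gamma(\sigma_0)$ and $\gamma(\sigma_1)$. Write $\nabla\Theta\circ\gamma=\rho\nu$ near $J_0$.

Since $\int_{J_0}\rho\,\nu^T\gamma'=0$, the function $\rho$ has an interior zero. Every zero gives the unique minimizer of $\Theta$, so there is only one, and $\rho$ is negative before it and positive after it. Thus $\Theta\circ\gamma<\kappa_1$ on $(\sigma_0,\sigma_1)$. Convexity and separation at $\sigma_0$ and $\sigma_1$ give $\Theta\circ\gamma>\kappa_1$ outside $J_0$.

Choose $\kappa<\kappa_1$ larger than the maximum of $\Theta\circ\gamma$ on $[\tau_0,\tau_1]$, and put $\Theta_M=M(\Theta-\kappa)$. By Proposition 3.2(b), for large $M$,
$$\Theta_M<\phi_\pm-1\ \text{ on }\gamma([\tau_0,\tau_1]),\qquad \Theta_M>\phi_\pm+1\ \text{ on }\{\Theta\ge\kappa_1\}.$$
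Let $\omega$ be smooth and convex with $\omega(z)=|z|$ for $|z|\ge1$. Replace $\phi_\pm$ by the smoothed maximum
$$\tfrac12\big(\phi_\pm+\Theta_M+\omega(\phi_\pm-\Theta_M)\big).$$

The new function equals $\phi_\pm$ near $\gamma([\tau_0,\tau_1])$ and equals $\Theta_M$ near $\gamma(\mathbf R\setminus(\sigma_0,\sigma_1))$. Its gradient is a convex combination of the two gradients, and its Hessian dominates the same combination of the two Hessians. It is therefore admissible.

Extend $\rho$ smoothly to $\mathbf R$, with no new zeros and analytically near $\Sigma$. Outside $J_0$, put $\nu=(\nabla\Theta\circ\gamma)/\rho$. The hypotheses of Proposition 3.3 now hold with $U=\mathbf R^n$.

We obtain strictly convex analytic $\hat\phi_\pm$ on $\mathbf R^n$. For a close enough approximation, $\varrho\equiv-\hat\lambda_-/\hat\lambda_+$ is positive on $[\tau_0,\tau_1]$, and $\hat\phi_+(\gamma(\tau_0))<\hat\phi_+(\gamma(\tau_1))$. The point $\gamma(\tau)$ is the unique minimizer of $\hat\phi_-+\varrho(\tau)\hat\phi_+$. Hence $\varrho$ is injective on $[\tau_0,\tau_1]$, and by (5) it is decreasing. Put
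$$f=\hat\phi_+,\qquad g=\hat\phi_-+\varrho(\tau_1)\hat\phi_+-\kappa_0,$$
with $\kappa_0$ chosen so that $g(\gamma(\tau_0))=0$.

The function $g$ has the unique minimizer $\gamma(\tau_1)$, so the feasible set is compact. The point $\gamma(\tau)$ minimizes $g+(\varrho(\tau)-\varrho(\tau_1))f$, so $g\circ\gamma$ is strictly decreasing on $[\tau_0,\tau_1]$ by (5). For $\tau_0<\tau<\tau_1$, it follows that $\gamma(\tau)=x(t)$ with
$$t=\frac{|g(\gamma(\tau))|}{w\,(\varrho(\tau)-\varrho(\tau_1))}.$$
This expression tends to $0$ at $\tau_0$ and to $\infty$ at $\tau_1$, so it takes every positive value. Assumption (A) is vacuous, (B) follows from compactness, and (C) holds at any point of the path. ∎

## 4 Smoothness of the Primal and Dual Central Paths

In this section we assume (A)–(D) and ask how much of a primal singularity is visible in the dual path. When $m=0$ and $p=1$, the dual path is a single scalar function, while the primal path may have any of the singularities allowed by Theorem 3.2. Nevertheless, the dual path detects all of them.

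For each $t_0\ge0$, both paths have convergent expansions in fractional powers of $t-t_0>0$. For $t_0>0$ this follows from Proposition 3.1, since $(y,s)$ is an analytic function of $(t,x)$ by (1). In that case the expansions are valid on both sides of $t_0$.

For $t_0=0$ it follows from (F1), because both paths are bounded near $0$. Indeed, $x(t)$ converges, and any strictly feasible $x^0$ satisfies
$$s(t)^T|g(x^0)|\le f(x^0)-f(x(t))+t\sum_jw_j .$$
This bounds $s(t)$, and then (1) and (A) bound $y(t)$.

**Theorem 4.1** *Suppose that (A)–(D) hold.*

*(a) At every $t_0\ge0$, the maps $x(\cdot)$, $s(\cdot)$ and $(y(\cdot),s(\cdot))$ have the same ramification index. In particular, the primal path is analytic at $t_0$ if and only if the dual path is.*

*(b) Suppose that this index exceeds one at some $t_0>0$. Let $\alpha$ and $\beta$ be the least nonintegral exponents in the primal and dual expansions. Then $\beta\ge\alpha+1$. In particular, the dual path is continuously differentiable on $(0,\infty)$.*

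*(c) If, in (b), the data are polynomials of degree at most $d$, where $d\ge2$, then $\alpha\ge2/(d-1)$.*

*For every even $d\ge4$, there is a program of degree $d$ for which equality holds in both (b) and (c).*

Part (a) rests on the following lemma.

**Lemma 4.1** *Let $H(u,x)$ be analytic near $(0,\bar x)$. For small $u>0$, suppose that $H(u,\cdot)$ is convex on a fixed ball about $\bar x$ and has there a unique minimizer $\hat x(u)$. Assume that $\hat x$ is a convergent fractional power series with $\hat x(0)=\bar x$. If $H(u,\hat x(u))$ has only integral exponents, then so does $\hat x(u)$.*

**Proof.** Write $\hat x=a+\rho$, where $a$ collects the terms with integral exponents, and assume that $\rho\not\equiv0$. With $u=\tau^k$ for a suitable $k$, the function
$$\Phi(\tau,\lambda)=H(u,\hat x(u)-\lambda\rho(u))-H(u,\hat x(u))$$
is analytic near $\{0\}\times[-1,2]$. By uniqueness of the minimizer, it is not identically zero. Hence $\Phi=\tau^j(Q(\lambda)+O(\tau))$ for some analytic $Q\not\equiv0$.

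The function $Q$ is convex and nonnegative, and $Q(0)=0$. It cannot vanish on $[0,1]$, so $Q'(1)\ge Q(1)>0$. Thus the two series
$$\Phi(\tau,1)=H(u,a(u))-H(u,\hat x(u)),\qquad \frac{\partial\Phi}{\partial\lambda}(\tau,1)=-\nabla_xH(u,a(u))^T\rho(u)$$
have the same leading exponent. But the first contains only integral powers of $u$, and the second contains none. This is a contradiction. ∎

The next lemma is a form of Glaeser's inequality [11]. Nesterov [17] uses a related bound for third derivatives of convex functions. We write
$$D_\phi(e)=\phi(x+e)-\phi(x)-\nabla\phi(x)^Te .$$

**Lemma 4.2** *If $\phi$ is convex and analytic near $x$, then for small $e$,*
$$\|\nabla\phi(x+e)-\nabla\phi(x)-\nabla^2\phi(x)e\|\le C\|e\|\,D_\phi(e)^{1/2}.$$

**Proof.** The function $q(z)=e^T\nabla^2\phi(z)e$ is nonnegative. Both $q$ and its Hessian are $O(\|e\|^2)$ on a fixed ball about $x$. Apply Taylor's formula to a step of length $c\,q(z)^{1/2}/\|e\|$ in the direction $-\nabla q(z)$. This gives $\|\nabla q(z)\|\le C\|e\|q(z)^{1/2}$ near $x$.

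The vector to be estimated is $\int_0^1(1-\lambda)\nabla q(x+\lambda e)\,d\lambda$, while $D_\phi(e)=\int_0^1(1-\lambda)q(x+\lambda e)\,d\lambda$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 4.1.** Let $r(t)=-g(x(t))$ denote the slacks.

(a) If $x$ is analytic in a root $u$ of $t-t_0$, then $s_j=tw_j/r_j$ is meromorphic in $u$ and bounded. Hence $s$ is analytic in $u$, and so is $y$ by (1).

Conversely, suppose that $s$ is analytic in $u=(t-t_0)^{1/k}$. Then so is $r$, for the same reason. For small $u>0$, (1) gives
$$\frac{d}{du}f(x(t))=t\sum_j\frac{w_j}{r_j}\frac{dr_j}{du}.$$
The right side is analytic at $u=0$, since a pole of the sum is at most simple and can occur only when $t_0=0$. Hence $f(x(t))$ is analytic in $u$.

On $\{Ax=b\}$, consider
$$H(u,x)=f(x)+\sum_js_j(t)\exp\big(g_j(x)+r_j(t)\big).$$
For $u>0$, this function is convex in $x$, and $x(t)$ minimizes it by (1). The minimum value $f(x(t))+\sum_js_j(t)$ is analytic in $u$.

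The minimizer is unique. Otherwise every summand would be affine on a segment, and hence on a line. A positive affine function on a line is constant, so $g$ and $f$ would be constant on a feasible line, contrary to (B). Lemma 4.1 now shows that $x(t)$ is analytic in $u$.

(b) Now let $u=t-t_0>0$. Write $z=(x,y,s)$ and $r$ for the values at $t_0$, and $z'$ and $r'$ for the values at $t$. Put $e=x'-x$. Let $\Psi$ be the left side of (1), and let $\Lambda$ be its Jacobian at $z$. With $\phi=f+s^Tg$,
$$\Lambda(\delta x,\delta y,\delta s)=\big(\nabla^2\phi\,\delta x+\nabla g\,\delta s-A^T\delta y,\ \ A\,\delta x,\ \ r\circ\delta s-s\circ\nabla g^T\delta x\big).$$

A vector in the kernel of $\Lambda$ satisfies
$$\delta x^T\nabla^2\phi\,\delta x+\sum_jr_j\,\delta s_j^2/s_j=0 .$$
Thus $\delta s=0$ and $\nabla^2\phi\,\delta x=0$, and then $\delta y=0$ by (A). Consequently, the dual components of any vector $\zeta$ are a linear function of $\Lambda\zeta$.

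Let $\rho$ be the sum of the terms of $z'$ with nonintegral exponents. It suffices to prove that
$$\Lambda\rho=O(u^{1+\alpha}). \tag{10}$$
Since $(y,s)$ is an analytic function of $(t,x)$, we have $\rho=O(u^\alpha)$.

Suppose first that $\alpha>1$. Then $z'-z=O(u)$, and
$$\Psi(z')-\Psi(z'-\rho)=\Lambda\rho+O(u^{1+\alpha}).$$
The left side has only integral exponents and $\Lambda\rho$ has none, so (10) follows.

Suppose next that $\alpha<1$. Put $\theta_j=r_j'/r_j$, which tends to $1$. The usual monotonicity argument, which adds the optimality inequalities of the two Lagrangeans, gives
$$0\le D_\phi(e)\le(s'-s)^T(r'-r)=\sum_j\frac{w_j}{\theta_j}\big(u(\theta_j-1)-t_0(\theta_j-1)^2\big).$$
It follows that $r'-r$ and $s'-s$ are $O(u)$. It also follows that $D_\phi(e)=O(u^2)$, and hence that $D_{g_j}(e)=O(u^2)$ for every $j$.

Subtract (1) at $t_0$ from (1) at $t$. Use Lemma 4.2 in the first block and the bound on $D_{g_j}(e)$ in the third. We obtain
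$$\Lambda(z'-z)=(0,0,uw)+O(u\|e\|+u^2).$$
Since $\|e\|=O(u^\alpha)$, taking nonintegral parts gives (10).

(c) For $t$ near $t_0$ and a unit vector $a\in\ker A$, let
$$\omega(\lambda)=(f+tB)(x(t)+\lambda a)-(f+tB)(x(t)).$$
With remainders taken at $x(t)$ and $\theta_j=g_j(x(t)+\lambda a)/g_j(x(t))$, we have
$$\omega(\lambda)=D_f(\lambda a)+\sum_j\big[s_j(t)D_{g_j}(\lambda a)+tw_j(\theta_j-1-\log\theta_j)\big].$$
Every term is nonnegative. If $\omega(\lambda)=o(\lambda^d)$, then $f$ is affine and $g$ is constant on the line, contrary to (B).

By compactness, the largest of the absolute values of the Taylor coefficients of $\omega$ of orders $2,\dots,d$ is therefore bounded away from zero. The function $\omega$ is nondecreasing for $\lambda\ge0$. Equivalence of norms on polynomials of degree at most $d$ then gives
$$\omega(\lambda)=\max_{[0,\lambda]}\omega\ge c\lambda^d \tag{11}$$
for small $\lambda\ge0$, uniformly in $t$ and $a$.

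After its rows are rescaled, $\Lambda$ is symmetric. Its kernel has zero dual components, so $\Lambda\zeta=(0,0,w)$ has a solution. The point $\tilde z=z+u\zeta$ satisfies $A\tilde x=b$ and $\Psi(\tilde z)=(0,0,tw)+O(u^2)$. Hence the projection of $\nabla(f+tB)(\tilde x)$ on $\ker A$ is $O(u^2)$. By (11) and convexity,
$$c\|\tilde x-x'\|^d\le(f+tB)(\tilde x)-(f+tB)(x')\le Cu^2\|\tilde x-x'\|.$$
Since $\tilde x$ is affine in $u$, we conclude that $\alpha\ge2/(d-1)$. The last assertion of the theorem is proved in Example 4.1. ∎

**Example 4.1** Let $d\ge4$ be even, and take $w=1$, $g(x)=-1-x_1$ and
$$f(x)=x_1+x_1^2(1+x_2+2x_2^2)+K\|x\|^d,\qquad x\in\mathbf R^2.$$
The middle term is convex near $0$, where its Hessian has first entry $2+O(x_2)$ and determinant $4x_1^2(1+O(x_2))$. Outside a neighborhood of $0$, its Hessian is $O(\|x\|^{d-2})$. Hence $f$ is convex and coercive for large $K$, and (A)–(D) hold.

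We have $x(1)=0$. The equation $\partial f/\partial x_2=0$ reads
$$x_1^2(1+4x_2)+Kd\|x\|^{d-2}x_2=0,$$
so $x_2\sim-(x_1^2/(Kd))^{1/(d-1)}$ as $t\to1$. The remaining centering equation gives
$$t-1=3x_1+2x_1x_2+o(|x_1x_2|).$$
Since $s=t/(1+x_1)$, we obtain $\alpha=2/(d-1)$ and $\beta=1+2/(d-1)$.

Convexity cannot be replaced by uniqueness of the barrier minimizers in Theorem 4.1(a). With the same constraint and $f(x)=x_1+x_1^2+(x_2^3-x_1)^2$, every barrier problem has a unique solution and $s(t)$ is analytic for $t>0$. However, $x_2(t)=x_1(t)^{1/3}$ is not analytic at $t=1$.
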